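\documentclass[10pt, a4paper, reqno]{amsart}

\usepackage{amsmath,amssymb,enumerate,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\Aut}{Aut}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The $k$-point bound for equiangular lines in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how the $k$-point semidefinite programming bound for equiangular
lines with a fixed angle grows with the dimension~$n$. For fixed~$k$ it is
exponential, and above an explicit threshold for~$k$ we give its exact value in
all large dimensions. It is polynomial only when~$k$ has order at
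least~$\sqrt n$. For angles with cosine at most~$1/4$, it first becomes sharp
when~$k$ has order~$n$.
\end{abstract}

\maketitle

\section{Introduction}

For $D \subseteq [-1,1)$, a \emph{$D$-code} is a set of unit vectors in~$\R^n$
whose pairwise inner products lie in~$D$. De Laat, Machado, Oliveira, and
Vallentin~\cite{LMOV} introduced upper bounds
$\Delta_2(n,D) \geq \Delta_3(n,D) \geq \cdots$ for the size of such a set, the
\emph{$k$-point bounds}. The first two correspond to the bounds of Delsarte,
Goethals, and Seidel~\cite{DGS} and of Bachoc and Vallentin~\cite{BV}.

Their main application is to $D = \{a,-a\}$, for which we write~$\Delta_k(n)$.
They computed this bound for $k \leq 6$ and found that it deteriorates quickly
as~$n$ grows, although the codes themselves have size linear in~$n$. In this
paper we ask how many points the hierarchy needs, as a function of~$n$, to give
a polynomial bound, a linear bound, or a sharp bound.

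The answer is governed by an explicit quantity. Let~$P_l^n$ be the Gegenbauer
polynomial of degree~$l$ for~$S^{n-1}$, with $P_l^n(1) = 1$, and put
\begin{equation}\label{eq:U}
\mu(n,t) = -\min_{l \geq 0} P_l^n(t), \quad a_m = \frac{a}{1+ma}, \quad
U_k(n) = k-1+\frac{1}{\mu(n-k+2,a_{k-2})}.
\end{equation}
We show that $\Delta_k(n) = U_k(n)$ for all large~$n$ whenever~$k$ is fixed and
larger than $3+(1-a)^2/(4a^2)$ (Theorem~\ref{thm:exact}). For every $k = o(n)$
the two agree up to a factor depending only on~$a$ (Theorem~\ref{thm:upper}).
Formula~\eqref{eq:U} also reproduces entries of the tables in~\cite{LMOV}; see
Table~\ref{tab:values}.

It follows that every fixed level is exponential in~$n$, with an explicit rate
that decreases strictly with~$k$. For $1 \ll k \ll \sqrt n$ we have
$\log\Delta_k(n) \sim n\log k/(4k^2)$. When~$k$ has order~$\sqrt n$ the bound is
polynomial, and its exponent jumps through $1$, $3/2$, $2$, \dots\ as $\sqrt n/k$
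passes the largest zeros of the Hermite polynomials (Theorem~\ref{thm:growth}).

After this the hierarchy stalls. For $k \gg \sqrt n$ we get
$\Delta_k(n) \leq (2+o(1))n$. But as long as $k = o(n)$, the constant~$2$ cannot
be lowered below~$3/2$ if $a \leq 1/4$, and it can be lowered only by a vanishing
amount as $a \to 0$ (Theorem~\ref{thm:stall}).

\subsection{Equiangular lines}

An $\{a,-a\}$-code spans a set of \emph{equiangular lines} with
angle~$\arccos a$. The largest size of such a code in~$\R^n$ is denoted
by~$M_a(n)$. Throughout the paper we fix $0 < a < 1/3$ and put
\[
\lambda = (1-a)/(2a) > 1.
\]

Bukh~\cite{Bukh} proved that $M_a(n) = O(n)$. Balla, Dr\"axler, Keevash, and
Sudakov~\cite{BDKS} showed that $M_a(n) \leq 1.93n$ for large~$n$, and Jiang,
Tidor, Yao, Zhang, and Zhao~\cite{JTYZZ} found the limit of~$M_a(n)/n$, which
tends to~$1$ as $a \to 0$. By our results, the hierarchy needs on the order
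of~$\sqrt n$ points to prove the first of these theorems. For small~$a$ it needs
on the order of~$n$ points to prove the second. Earlier work on the hierarchy
itself is discussed in Section~\ref{sec:literature}.

\section{Reformulation of the hierarchy}

Let~$D$ be finite. Let~$I_k$ and~$I_{=k}$ be the spaces of $D$-codes in~$S^{n-1}$
with at most~$k$ and exactly~$k$ points. A continuous function~$K$ on
$S^{n-1} \times S^{n-1} \times I_{k-2}$ is \emph{positive} if $K(\cdot,\cdot,Q)$
is a positive semidefinite kernel for each~$Q$. Put
\[
B_kK(S) = \sum_{\substack{Q \subseteq S\\ |Q| \leq k-2}}\;
\sum_{\substack{x,x' \in S\\ Q \cup \{x,x'\} = S}} K(x,x',Q).
\]
By definition~\cite{LMOV}, $\Delta_k(n,D)$ is the supremum of $1+2\nu(I_{=2})$
over the nonnegative measures~$\nu$ on $I_k \setminus \{\emptyset\}$ with
$\nu(I_{=1}) = 1$ and $\nu(B_kK) \geq 0$ for all positive~$K$. The kernels are
not restricted in degree. By weak duality, our lower bounds therefore apply to
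the dual program and to all its truncations.

\subsection{Configuration counts}

We use a form of the constraints due to Kao and Yu~\cite{KY}; see
also~\cite{LY}. Let~$y$ be a nonnegative function on
$I_k \setminus \{\emptyset\}$ that is constant on congruence classes. One should
think of~$y(S)$ as the number of isometric embeddings of~$S$ into a large code.
Let~$N_j$ be the sum of~$y$ over all Gram matrices of ordered $j$-point codes.

Fix $Q \in I_{k-2}$ and let $n_Q = n-\dim\spann(Q)$. The points $x \notin Q$ for
which $Q \cup \{x\}$ is a code fall into finitely many \emph{types}, according to
their inner products with the points of~$Q$. For~$x$ of type~$\sigma$ and~$x'$ of
type~$\tau$ with $x \cdot x' = s \in D$, write
\[
y(Q,\sigma) = y(Q \cup \{x\}), \qquad y(Q,\sigma,\tau,s) = y(Q \cup \{x,x'\}),
\]
where the latter is~$0$ if there is no such pair. Let $c(\sigma,\tau,s)$ be the
cosine of the angle between the projections of~$x$ and~$x'$ onto~$Q^\perp$. For a
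polynomial~$f$, define
\[
M_Q[f]_{\sigma\tau} = \delta_{\sigma\tau}f(1)\,y(Q,\sigma)
+\sum_{s \in D} f(c(\sigma,\tau,s))\,y(Q,\sigma,\tau,s).
\]
Types that lie in~$\spann(Q)$ are omitted unless $f = 1$.

\begin{proposition}\label{prop:counts}
For $2 \leq k \leq n$, the bound $\Delta_k(n,D)$ is the supremum of $1+N_2/N_1$
over all~$y$ with $N_1 > 0$ such that, with $w_Q = (y(Q,\sigma))_\sigma$,
\begin{align}
\begin{pmatrix} y(Q) & w_Q^{\sf T}\\ w_Q & M_Q[1]\end{pmatrix} &\succeq 0
&&\text{for all nonempty } Q \in I_{k-2},\label{eq:C0}\\
M_Q[P_l^{n_Q}] &\succeq 0
&&\text{for all } Q \in I_{k-2} \text{ and } l \geq 1.\label{eq:C1}
\end{align}
\end{proposition}

\begin{proof}
By averaging, we may take~$\nu$ and~$K$ to be $\mathrm{O}(n)$-invariant. Invariant
measures correspond to functions~$y$ by letting~$y(S)$ be $|\Aut S|$ times the
measure of the orbit of~$S$. Then $N_j = j!\,\nu(I_{=j})$, and double counting
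gives
\[
\nu(B_kK) = \sum_Q \frac{1}{|\Aut Q|}\sum_{(x,x')} y(Q \cup \{x,x'\})K(x,x',Q).
\]
Here~$Q$ runs over the congruence classes in~$I_{k-2}$, and~$(x,x')$ runs over the
pairs for which $Q \cup \{x,x'\}$ is a code, modulo the pointwise stabilizer
of~$Q$.

Each class can be tested separately, and averaging a kernel over~$\Aut Q$ does not
change the inner sum. So~$\nu$ is feasible exactly when each inner sum is
nonnegative for all positive kernels invariant under the pointwise stabilizer. By
a theorem of Musin~\cite[Corollary~3.2]{Musin}, these kernels are the uniform
limits of sums of kernels
\[
g(x)g(x')\,\|x_\perp\|^l\|x'_\perp\|^l\,
P_l^{n_Q}\Bigl(\frac{x_\perp \cdot x'_\perp}{\|x_\perp\|\|x'_\perp\|}\Bigr),
\]
where~$x_\perp$ is the projection onto~$Q^\perp$ and~$g$ is a polynomial in
$x-x_\perp$. Such a~$g$ can take arbitrary values on the types and on the points
of~$Q$. Thus $l = 0$ gives~\eqref{eq:C0} and $l \geq 1$ gives~\eqref{eq:C1}.
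\end{proof}

The proof shows that~\eqref{eq:C0} remains necessary when $k > n$.

\begin{lemma}\label{lem:chain}
Suppose~\eqref{eq:C0} holds. If $1 \leq m < k$ and $N_{m+1} \leq WN_m$ with
$W \geq 0$, then $1+N_2/N_1 \leq m+W$.
\end{lemma}

\begin{proof}
Sum~\eqref{eq:C0} over all types and all Gram matrices of order~$j$. This gives
$N_{j+1}^2 \leq N_j(N_{j+1}+N_{j+2})$ for $1 \leq j \leq k-2$. So
$N_{j+2} \leq W'N_{j+1}$ implies $N_{j+1} \leq (W'+1)N_j$, and we descend to
$j = 1$.
\end{proof}

\subsection{Switching}

For $D = \{a,-a\}$, changing the signs of some points of a code gives another
code. Following~\cite{KY}, let~$\tilde y(S)$ be the sum of~$y$ over the
$2^{|S|-1}$ sign changes of~$S$ that fix one chosen point. Then~$N_j$ is the sum
of~$\tilde y$ over the switching classes of Gram matrices of order~$j$.

For nonempty~$Q$, conditions~\eqref{eq:C0} and~\eqref{eq:C1} also hold
for~$\tilde y$ on any set of types that contains no pair~$\pm\sigma$. To see this,
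apply them for~$y$ to vectors~$v$ with $v_{-\sigma} = (-1)^lv_\sigma$, and sum
over the sign changes of~$Q$.

\subsection{The minimum of the Gegenbauer polynomials}

For $n \geq 3$ and $0 \leq t < 1$, the minimum in~\eqref{eq:U} is attained and is
negative. It appears in the theta numbers of distance graphs and hypergraphs on
the sphere~\cite{BNOV, COSV}, and Castillo and Sadigova~\cite{CS} identified the
degrees that attain it. Let~$\He_l$ be the monic Hermite polynomials, so that
$\He_{l+1}(\xi) = \xi\He_l(\xi)-l\He_{l-1}(\xi)$. Put
\[
E(t) = \tfrac12\bigl((1+\rho)\log(1+\rho)-\rho\log\rho-\log(1+2\rho)\bigr),
\quad\text{where } 1+2\rho = (1-t^2)^{-1/2}.
\]
The function~$E$ is positive and strictly increasing on~$(0,1)$, and
$E(t) \sim \frac14t^2\log(1/t)$ as $t \to 0$.

The following estimates are of a classical kind; $\rho$ is the parameter of
Kabatiansky and Levenshtein~\cite{KL}. We need them for varying~$t$, so we prove
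them in Appendix~\ref{ap:gegenbauer}.

\begin{proposition}\label{prop:geg}
Fix $0 < t_0 < 1$ and let $n \to \infty$.
\begin{enumerate}[(i)]
\item We have $P_l^n(t)-t^l \to 0$ uniformly in $l \geq 0$ and $|t| \leq t_0$.
\item If $t\sqrt n \to \xi \in \R$ and~$l$ is fixed, then
$n^{l/2}P_l^n(t) \to \He_l(\xi)$ and $\sup_{j \geq l}|P_j^n(t)| = O(n^{-l/2})$.
\item If $t \leq t_0$ and $t\sqrt n \to \infty$, then
$\log(1/\mu(n,t)) \sim nE(t)$, and the degrees attaining the minimum tend to
infinity.
\end{enumerate}
\end{proposition}

\section{Comparison with one-distance sets}\label{sec:one-distance}

\subsection{A lower bound}

An $\{a\}$-code has at most~$n$ points, but the hierarchy accepts the counts of an
imaginary one with~$U_k(n)$ points. For $k = 3$ and bounded degree, solutions of
this form were used by Liao and Yu~\cite[Proposition~6]{LY}.

\begin{proposition}\label{prop:lower}
If $a \in D$ and $2 \leq k < n$, then $\Delta_k(n,D) \geq U_k(n) \geq n$.
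\end{proposition}

\begin{proof}
Let $n' \geq 4$ and $0 < t < 1$, and choose~$l$ with
$P_l^{n'}(t) = -\mu = -\mu(n',t)$. By the addition formula for Gegenbauer
polynomials,
\[
P_l^{n'}(t^2+(1-t^2)s) = \mu^2+\sum_{j=1}^l c_jP_j^{n'-1}(s)
\]
with $c_j \geq 0$ and $\sum c_j = 1-\mu^2$. At $s = t/(1+t)$ the left side
is~$-\mu$, whence $1/\mu \geq 1+1/\mu(n'-1,s)$. As $a_{m+1} = a_m/(1+a_m)$, it
follows that $U_2(n) \geq U_3(n) \geq \cdots$. Moreover,~$\R^{n'}$ contains a
$\{t\}$-code with~$n'$ points, so $1/\mu(n',t) \geq n'-1$ for all $n' \geq 3$.
Hence $U_k(n) \geq n$.

Write $U = U_k(n)$. Let $y(S) = U(U-1)\cdots(U-|S|+1)$ if~$S$ is an $\{a\}$-code,
and $y(S) = 0$ otherwise. The objective value is~$U$. The only nonzero constraints
come from $\{a\}$-codes~$Q$, and they involve a single type. If $|Q| = j$, the
matrix in~\eqref{eq:C0} is $y(Q)vv^{\sf T}$ with $v = (1,U-j)$.
Condition~\eqref{eq:C1} reads $1+(U-j-1)P_l^{n-j}(a_j) \geq 0$, which holds
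because $U \leq U_{j+2}(n)$.
\end{proof}

\subsection{Upper bounds}\label{sec:upper}

For the rest of this section~$y$ is feasible for~$\Delta_k(n)$, where
$3 \leq k < n$, and all matrices are formed with~$\tilde y$. We first bound the
contribution of one type.

\begin{lemma}\label{lem:type}
Let~$\sigma$ be a type over a nonempty $Q \in I_{k-2}$, and let~$\pi$ be the
squared length of its projection onto~$\spann(Q)$. Put $w = \tilde y(Q,\sigma)$
and $w_\pm = \tilde y(Q,\sigma,\sigma,\pm a)$.
\begin{enumerate}[(i)]
\item If $\pi > a$, then $w+w_++w_- \leq w(1-a)/(\pi-a)$.
\item If $\pi \leq a$ and $t = (a-\pi)/(1-\pi)$, then
$w_+ \leq (\lambda+1)w/\mu(n_Q,t)$ and $w_- \leq w_++w/a$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\pi = 1$, then $w_\pm = 0$. Otherwise put $t = (a-\pi)/(1-\pi)$ and
$b = (a+\pi)/(1-\pi)$. For every nonnegative combination~$f$ of the~$P_l^{n_Q}$ we
have
\begin{equation}\label{eq:diag}
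wf(1)+w_+f(t)+w_-f(-b) \geq 0.
\end{equation}
Taking $f(s) = s$ gives~(i) and, as $b \geq \max\{a,t\}$, the bound on~$w_-$.
For the bound on~$w_+$ take $f(s) = (s+b)P_l^{n_Q}(s)$, where~$l$ attains the
minimum at~$t$, and use $(1+b)/(t+b) = \lambda+1$.
\end{proof}

As in~\cite{BDKS}, we now project away from an $\{a\}$-code. Let~$p_j$ be the
value of~$\tilde y$ at a $j$-point $\{a\}$-code, and let~$q_j$ be its value at a
$j$-point code with exactly one negative pair. Then $p_1 = N_1$ and $p_2 = N_2$.
Over a $j$-point $\{a\}$-code, let~$\sigma_0$ be the type whose inner products all
equal~$a$. For this type $(w,w_+,w_-) = (p_{j+1},p_{j+2},q_{j+2})$ and
\[
\pi = \pi_j := \frac{ja^2}{1+(j-1)a}, \qquad t = a_j, \qquad
b = b_j := (1+j/\lambda)a_j.
\]
The numbers~$b_j$ increase from $b_0 = a$ to the limit~$1/\lambda$.

\begin{lemma}\label{lem:descent}
For each $\eps > 0$ there is $c = c(a,\eps)$ such that the following holds. If
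$1 \leq m < k$ and $p_{m+1} \leq Wp_m$ with $W \geq 0$, then
$1+N_2/N_1 \leq (1+\eps)W+cm$.
\end{lemma}

\begin{proof}
Choose an odd~$i$ so large that the numbers $\eps_j = (1+j/\lambda)^{-i}$ satisfy
$\prod_{j \geq 1}(1+\eps_j) \leq 1+\eps$. Let $1 \leq j \leq k-2$.
By~\eqref{eq:diag} with $f(s) = s^i$ and by~\eqref{eq:C0},
\[
q_{j+2} \leq a^{-i}p_{j+1}+\eps_jp_{j+2}, \qquad
p_{j+1}^2 \leq p_j(p_{j+1}+p_{j+2}+q_{j+2}).
\]
So $p_{j+2} \leq W'p_{j+1}$ implies $p_{j+1} \leq (1+a^{-i}+(1+\eps_j)W')p_j$. Now
descend to $j = 1$.
\end{proof}

\begin{theorem}\label{thm:upper}
We have $\Delta_2(n) \leq U_2(n)/a$. If $n \to \infty$ and $3 \leq k = o(n)$, then
\[
\Delta_k(n) \leq (\lambda+1+o(1))U_k(n).
\]
Suppose in addition that $m = k-2 > \lambda^2+1$, and let~$l$ attain
$\mu(n-m,a_m)$. Then $\Delta_k(n) \leq (1+CP+o(1))U_k(n)$, where
\[
C = \frac{\lambda^2(m+2\lambda)}{m-1-\lambda^2}
\quad\text{and}\quad P = \max\{0,P_l^{n-m}(-b_m)\}.
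\]
\end{theorem}

\begin{proof}
For $k = 2$ let~$l$ attain~$\mu(n,a)$, and use $N_1+N_2f(a) \geq 0$ for whichever
of $P_l^n(s)$ and $sP_l^n(s)$ is an even polynomial~$f$.

Let $k \geq 3$, $m = k-2$, and $\mu = \mu(n-m,a_m)$. Lemma~\ref{lem:type} gives
$p_{m+2} \leq (\lambda+1)p_{m+1}/\mu$. The second claim follows from
Lemma~\ref{lem:descent}, since $k = o(U_k(n))$.

Now let $m > \lambda^2+1$. Over an $m$-point $\{a\}$-code, let~$\sigma_1$ be a type
with exactly one inner product~$-a$. Inverting $(1-a)I+aJ$ shows that this type has
\[
\pi-a = \frac{2a(m-1-\lambda^2)}{\lambda(m+2\lambda)} = \frac{1-a}{C}.
\]
Suppose $p_{m+1} > 0$, so that $p_m > 0$. Restrict~\eqref{eq:C0} to~$\sigma_0$
and~$\sigma_1$ and divide by~$p_m$, obtaining
\begin{equation}\label{eq:three}
\begin{pmatrix} 1 & r & r'\\ r & X_{00} & X_{01}\\ r' & X_{01} & X_{11}\end{pmatrix}
\succeq 0, \qquad r = \frac{p_{m+1}}{p_m}, \quad r' = \frac{q_{m+1}}{p_m}.
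\end{equation}
Put $d = q_{m+2}/p_{m+1}$, $W = 1+1/\mu$, and $\beta = (\mu+P)/(\mu+1) \leq 1$. Then
\begin{equation}\label{eq:entries}
X_{00} \leq rW(1+\beta d), \qquad X_{01} \geq rd, \qquad X_{11} \leq Cr'.
\end{equation}
The first inequality holds because~\eqref{eq:diag} with $f = P_l^{n-m}$ gives
$p_{m+2}/p_{m+1} \leq (1+dP)/\mu$. The second holds because
$\tilde y(Q,\sigma_0,\sigma_1,a) = q_{m+2}$. The third is Lemma~\ref{lem:type}(i).

From $r'^2 \leq X_{11} \leq Cr'$ we get $X_{11} \leq C^2$. The other two principal
minors of order~$2$ in~\eqref{eq:three} then give
\[
r^2\max\{1,d/C\}^2 \leq X_{00} \leq rW(1+\beta C)\max\{1,d/C\}.
\]
Hence $p_{m+1} \leq W(1+\beta C)p_m$, which also holds if $p_{m+1} = 0$. Finally
apply Lemma~\ref{lem:descent}, noting that $\mu \to 0$ and that~$C$ is bounded in
terms of~$a$.
\end{proof}

\subsection{The exact value}

For fixed~$k$ the error terms can be removed. A code containing a negative pair
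that cannot be switched away has exponentially fewer extensions than an
$\{a\}$-code, so giving it weight lowers the objective value.

\begin{theorem}\label{thm:exact}
If $k > \lambda^2+3$ is fixed, then $\Delta_k(n) = U_k(n)$ for all large~$n$.
\end{theorem}

\begin{proof}
We keep the notation of the previous proof, so $m = k-2 \geq 3$ and
$U_k(n) = m+W$. By Proposition~\ref{prop:lower} and Lemma~\ref{lem:chain}, it
suffices to show $N_{m+1} \leq WN_m$. Call a code \emph{balanced} if sign changes
turn it into an $\{a\}$-code.

Let $|Q| = m$, and let~$\sigma$ be the type of a point~$x$ for which
$Q \cup \{x\}$ is unbalanced. Let~$v$ be the sum of the points of~$Q$, each signed
so that its inner product with~$x$ is~$a$. Then $x \cdot v = ma$ and
$\|v\|^2 < m+m(m-1)a$, so $\pi \geq (x \cdot v)^2/\|v\|^2 > \pi_m$. Thus in
Lemma~\ref{lem:type} either $\pi > a$ or $0 \leq t < a_m$. The possible values
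of~$\pi$ form a finite set independent of~$n$. By Proposition~\ref{prop:geg}(iii),
the strict monotonicity of~$E$, and $\mu(n,0) \geq 1/(n-1)$, there is $V = o(W)$
such that for all these~$Q$ and~$\sigma$,
\begin{equation}\label{eq:V}
M_Q[1]_{\sigma\sigma} \leq V\tilde y(Q,\sigma) \quad\text{and}\quad
\tilde y(Q,\sigma) \leq V\tilde y(Q).
\end{equation}
The second inequality follows from the first and~\eqref{eq:C0}.

An unbalanced $(m+1)$-point code contains an unbalanced triple, and hence an
unbalanced $m$-point code. There are at most~$2^{m^2}$ switching classes, so for
large~$n$,
\[
N_{m+1}-p_{m+1} \leq 2^{m^2}V(N_m-p_m) \leq W(N_m-p_m).
\]

It remains to prove $p_{m+1} \leq Wp_m$. Suppose instead that $r > W$. Applied to
a code~$Q$ with one negative pair,~\eqref{eq:V} gives $q_{m+2} \leq Vq_{m+1}$. Over
an $\{a\}$-code~$Q$ we have
\[
\tilde y(Q,\sigma_0,\sigma_1,-a) = \tilde y(Q,\sigma_1,\sigma_1,a) \leq Cq_{m+1},
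\]
because in both codes the negative pairs form a path with two edges. Therefore
$X_{01} \leq (V+C)r'$.

Evaluate~\eqref{eq:three} at the vector $(-r,1,r/C)$ and use~\eqref{eq:entries}:
\[
r^2+r^2r'/C-2rX_{01}/C \leq X_{00} < r^2(1+d) \leq r^2+rX_{01}.
\]
So $rr' < (C+2)X_{01} \leq (C+2)(V+C)r'$. This is impossible once
$W \geq (C+2)(V+C)$.
\end{proof}

\section{Feasible solutions supported on forests}\label{sec:forests}

For $\sqrt n \ll k \ll n$ we have $U_k(n) \sim n$, and a better lower bound has to
use negative pairs. We construct the counts of an imaginary code whose negative
pairs form a forest. Its average degree can be close to~$\lambda^2$, although a
true forest has average degree less than~$2$.

\subsection{From tree weights to feasible solutions}

Let $T_1$, $T_2$, $T_3$ be the trees with one, two, and three vertices. For
vertices $v$, $v'$ of a tree~$T$, possibly equal, let~$T^v$ be~$T$ with a new leaf
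at~$v$, and let~$T^{vv'}$ be~$T^v$ with a new leaf at~$v'$. We write~$A_F$ for the
adjacency matrix of a graph~$F$.

A \emph{tree weight} is a function $\theta \geq 0$ on isomorphism classes of trees
whose support is finite, contains~$T_2$, is closed under taking subtrees, and
consists of trees with spectral radius less than~$\lambda$. Its \emph{degree} is
$d = \theta(T_2)/\theta(T_1)$. It is \emph{admissible} if, for every~$T$ in the
support and $R = (\lambda I-A_T)^{-1}$, the matrices with entries
\begin{gather}
\delta_{vv'}\theta(T^v)+\theta(T^{vv'})-\theta(T^v)\theta(T^{v'})/\theta(T),
\label{eq:A}\\
\delta_{vv'}\theta(T^v)(\lambda-R_{vv})-\theta(T^{vv'})R_{vv'},\label{eq:B}
\end{gather}
indexed by the vertices with $\theta(T^v) > 0$, are positive definite. Note
that~$R$ has nonnegative entries. For $T = T_1$ the two conditions say that
\begin{equation}\label{eq:T1}
d < 1+\theta(T_3)/\theta(T_2) < \lambda^2.
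\end{equation}

\begin{proposition}\label{prop:forest}
Suppose there is an admissible tree weight of degree~$d$, and let
$0 < \kappa < 1+d/\lambda^2$. Then there is $\eps > 0$ such that
$\Delta_k(n) \geq \kappa n$ for all large~$n$ and all $k \leq \eps n$.
\end{proposition}

\begin{proof}
Scale the weight~$\theta$ so that $\theta(T_1) = 1$. Put $N = \kappa n$ and
$\alpha = 1/(\eps n)$. The constants in~$O$ and~$\asymp$ depend only on~$\theta$,
$\lambda$, and~$\kappa$. Terms~$o(1)$ refer to $n \to \infty$ with~$\eps$ fixed,
and they are uniform in~$Q$ and~$l$ below.

\emph{The solution.} Let
$D = \{\alpha/(\lambda+\alpha),(\alpha-1)/(\lambda+\alpha)\}$. The map
\[
x \mapsto (\lambda+1/2)^{-1/2}\bigl(\sqrt{\lambda+\alpha}\,x,\sqrt{1/2-\alpha}\bigr)
\]
sends $D$-codes in~$\R^{n-1}$ to $\{a,-a\}$-codes in~$\R^n$. Positive functions
pull back along it, so feasible measures push forward. It therefore suffices to
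show $\Delta_k(n-1,D) \geq N$.

Identify a $D$-code with the graph~$F$ of its negative pairs. Its Gram matrix is
proportional to $\lambda I-A_F+\alpha J$. If~$F$ is a forest, let~$y(F)$ be the
product of~$N\theta(T)$ over its components~$T$; otherwise let $y(F) = 0$. Every
forest with at most~$k$ vertices and $y(F) > 0$ is a linearly independent code.
The objective value is $1+N+d$.

Fix~$Q$ with $m \leq \eps n$ vertices. If $y(Q) = 0$, the matrices
in~\eqref{eq:C0} and~\eqref{eq:C1} vanish, so assume $y(Q) > 0$, where
$y(\emptyset) = 1$. Abbreviate $P_l = P_l^{n-1-m}$.

\emph{Weights.} A type is a set $\sigma \subseteq Q$ of neighbors. Put
$w_\sigma = y(Q,\sigma)/y(Q)$ and discard the types with $w_\sigma = 0$, whose rows
vanish. Each remaining type has bounded size and at most one vertex in each
component of~$Q$. We have $w_\emptyset = N$ and $w_\sigma \asymp N^{1-|\sigma|}$, so
\begin{equation}\label{eq:mass}
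\textstyle\sum_{\sigma \neq \emptyset} w_\sigma = O(\eps n).
\end{equation}

Say that~$\sigma$ and~$\tau$ \emph{meet} if some component of~$Q$ intersects both.
Let~$w^0_{\sigma\tau}$ and~$w^1_{\sigma\tau}$ be the values of
$y(Q,\sigma,\tau,\cdot)/y(Q)$ when the two new vertices are nonadjacent and
adjacent, respectively. Counting components gives
\begin{align*}
w^0_{\sigma\tau} &= O(w_\sigma w_\tau), & w^1_{\sigma\tau} &= 0
&&\text{if they meet},\\
w^0_{\sigma\tau} &= w_\sigma w_\tau, & w^1_{\sigma\tau} &= O(w_\sigma w_\tau/N)
&&\text{otherwise}.
\end{align*}

\emph{Cosines.} Let $R = (\lambda I-A_Q)^{-1}$, a block diagonal matrix whose
blocks come from a finite list. Take the Schur complement of~$Q$ in the Gram
matrix. Up to the factor $\lambda+\alpha$, the projections onto~$Q^\perp$ of
vertices $x$, $x'$ of types $\sigma$, $\tau$ have inner product
\[
(\lambda I-A)_{xx'}-\one_\sigma^{\sf T}R\one_\tau
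+\frac{(1+\one_\sigma^{\sf T}R\one)(1+\one_\tau^{\sf T}R\one)}
{\eps n+\one^{\sf T}R\one}.
\]
The last term is $\asymp 1/(\eps n)$, and
$\ell_\sigma^2 := \lambda-\one_\sigma^{\sf T}R\one_\sigma \asymp 1$. We need three
cases.
\begin{itemize}
\item Nonadjacent vertices whose types do not meet have cosine~$u_\sigma u_\tau$,
for certain numbers $u_\sigma \asymp (\eps n)^{-1/2}$.
\item Adjacent vertices of type~$\emptyset$ have cosine $-1/\lambda+o(1)$.
\item For $v$, $v'$ in a component~$T$ with $\theta(T^{vv'}) > 0$, the
types~$\{v\}$ and~$\{v'\}$ have cosine $c_{vv'}+o(1)$, where
$c_{vv'} = -R_{vv'}/(\ell_v\ell_{v'}) \in (-1,0]$.
\end{itemize}

\emph{Block diagonal approximation.} For $l \geq 0$, divide each row and
column~$\sigma$ of $M_Q[P_l]/y(Q)$ by~$\sqrt{w_\sigma}$, and write the result as
$G_l+H_l$ with
\[
(G_l)_{\sigma\tau} = \sqrt{w_\sigma w_\tau}\,P_l(u_\sigma u_\tau).
\]
We must show $H_0 \succeq 0$, and $G_l+H_l \succeq 0$ for $l \geq 1$.

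Consider the block of $H_l-I$ with $|\sigma| = i$ and $|\tau| = j$. Its entries at
pairs that meet are $O(N^{1-(i+j)/2})$. There are $O(m^{j-1})$ such pairs in a row
and $O(m^{i-1})$ in a column, so they contribute $O(\eps^{(i+j-2)/2})$ to the
operator norm. The other entries are $O(N^{-(i+j)/2})$ and contribute
$O(\eps^{(i+j)/2})$. By Proposition~\ref{prop:geg}(i),~$H_l$ is therefore within
$O(\sqrt\eps)+o(1)$ in operator norm of a block diagonal matrix. That matrix has
the entry $1+d(-1/\lambda)^l$ at the type~$\emptyset$, an identity block on the
types with $|\sigma| \geq 2$, and one block for each component~$T$ of~$Q$.

For $l = 0$, the block of~$T$ is congruent to~\eqref{eq:A}. For $l \geq 1$ it is
$I+Z_l$, where
\[
(Z_l)_{vv'} = c_{vv'}^l\,\theta(T^{vv'})\big/\sqrt{\theta(T^v)\theta(T^{v'})}.
\]
The matrix $I+Z_1$ is congruent to~\eqref{eq:B}, and $-Z_1$ is nonnegative and
dominates~$|Z_l|$ entrywise. By the Perron--Frobenius theorem,
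$\|Z_l\| \leq \|Z_1\| < 1$. So there is $\eta > 0$, depending only on~$\theta$
and~$\lambda$, such that
\begin{equation}\label{eq:H}
H_l \succeq \begin{pmatrix} 1+d(-1/\lambda)^l & 0\\ 0 & 2\eta I\end{pmatrix}
-\bigl(O(\sqrt\eps)+o(1)\bigr)I \qquad\text{for all } l \geq 0.
\end{equation}

\emph{Positivity.} Take~$\eps$ small and then~$n$ large. The case $l = 0$ follows
from~\eqref{eq:H}.

For $l \geq 3$, Proposition~\ref{prop:geg}(ii) gives $P_l(u_\sigma u_\tau) = o(1/n)$,
so $\|G_l\| = o(1)$. This suffices, since $1-d/\lambda^3 > 0$ by~\eqref{eq:T1}.

For $l = 2$ we have $P_2(u_\sigma u_\tau) = -(1+O(\eps)+o(1))/n$.
By~\eqref{eq:mass},~$G_2$ is within $O(\sqrt\eps)+o(1)$ of the matrix whose only
nonzero entry is~$-\kappa$ at~$(\emptyset,\emptyset)$. This suffices, since
$\kappa < 1+d/\lambda^2$.

For $l = 1$ we have $G_1 = \zeta\zeta^{\sf T}$ with
$\zeta_\sigma = u_\sigma\sqrt{w_\sigma}$. Write vectors as $z = (z_\emptyset,z')$.
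Then $\zeta_\emptyset^2 \asymp 1/\eps$, while $\|\zeta'\| = O(1)$
by~\eqref{eq:mass}. Choose $0 < \gamma \leq 1$, independent of~$\eps$, with
$\gamma\|\zeta'\|^2 \leq \eta$. Then
\[
z^{\sf T}(G_1+H_1)z \geq
\gamma\bigl(\tfrac12\zeta_\emptyset^2z_\emptyset^2-\|\zeta'\|^2\|z'\|^2\bigr)
-\lambda z_\emptyset^2+\eta\|z'\|^2,
\]
which is nonnegative for small~$\eps$.
\end{proof}

\subsection{Two constructions of tree weights}

The first construction starts from the subtree counts of a true tree and lowers
the two smallest.

\begin{proposition}\label{prop:small}
Let~$F$ be a tree with at least three vertices and spectral radius less
than~$\lambda$. For an edge $e = vv'$ put $z_e = \deg v+\deg v'-2$. Then every~$d$
with
\[
1 < d < \min\Bigl\{\lambda^2,\ 1+\frac{\sum_e z_e^2}{2\sum_e z_e}\Bigr\}
\]
is the degree of an admissible tree weight.
\end{proposition}

\begin{proof}
For $0 < p < 1$, let~$\theta(T)$ be~$p^{|T|}$ times the number of embeddings of~$T$
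into~$F$. Choose such an embedding uniformly at random, and keep each vertex
outside its image independently with probability~$p$. Let~$X_v$ be the number of
kept neighbors of the image of~$v$.

The matrix~\eqref{eq:A} is~$\theta(T)$ times the covariance matrix of~$X$, which
is $\succeq (1-p)\,\mathrm{diag}(\Ex X_v)$. The matrix~\eqref{eq:B} is~$\theta(T)$
times the expectation of $(\lambda\delta_{vv'}X_v-X_vX_{v'}R_{vv'})$. This last
matrix is obtained by restricting $\lambda I-A_F \succ 0$ to the image and its kept
neighbors, taking the Schur complement of the image, and summing over the neighbors
of each~$v$. So it is positive definite on the vertices with $X_v > 0$.
Hence~$\theta$ is admissible.

Now change~$\theta(T_1)$ and~$\theta(T_2)$. This affects only~\eqref{eq:T1} and the
matrix~\eqref{eq:A} for~$T_2$. The latter has eigenvectors~$(1,\pm1)$, and the
eigenvalue of~$(1,-1)$ does not involve~$\theta(T_2)$. With $X = X_v+X_{v'}$, the
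other eigenvalue is positive exactly when
$2\theta(T_3)/\theta(T_2) < \Ex X^2/\Ex X$. The right side tends to
$\sum z_e^2/\sum z_e$ as $p \to 1$. So we may choose~$\theta(T_2)$ with
$1+\theta(T_3)/\theta(T_2)$ slightly larger than~$d$, and put
$\theta(T_1) = \theta(T_2)/d$.
\end{proof}

By~\eqref{eq:T1} the degree is always less than~$\lambda^2$. The second
construction shows that this limit is asymptotically attained. It starts from the
subtree counts of a regular tree of degree almost~$\lambda^2$, whose spectral
radius is almost twice what is allowed, and slowly suppresses the subtrees with
many internal vertices.

\begin{proposition}\label{prop:large}
As $\lambda \to \infty$, there are admissible tree weights of degree
$(1-o(1))\lambda^2$.
\end{proposition}

\begin{proof}
Fix $0 < \delta < 1$ and put $\Lambda = \lfloor(1-\delta)\lambda^2\rfloor$. Let
\[
\varphi(s) = \delta s^\delta, \qquad h_s = \frac{2s}{e^{\varphi(s)}-1}, \qquad
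\omega_s = 8\delta\varphi'(s)e^{-\varphi(s)/2},
\]
and fix an integer $L \geq \sup_{s \geq 2}h_s$. Comparison with an integral gives
$\sum_{s \geq 2}\omega_s \leq 16\delta$. Define~$\psi$ by $\psi_2 = 0$ and
$\psi_{s+1}-\psi_s = \sum_{j \geq s}\omega_j$.

For a tree~$T$ with $s \geq 2$ vertices, of which~$i$ are internal (not leaves), set
\[
g(T) = e^{-\psi_s-i\varphi(s)}\prod_{j=0}^{i-1}\Bigl(1-\frac jL\Bigr), \qquad
\theta(T) = g(T)\prod_{v \in T}\ \prod_{j=1}^{\deg v-1}(\Lambda-j).
\]
Choose~$\theta(T_1)$ so that $d = \theta(T_3)/\theta(T_2)$. Then
$(\Lambda-1)e^{-19\delta} \leq d \leq \Lambda-1$, and~\eqref{eq:T1} holds. As~$\delta$
is arbitrary, it remains to check admissibility for large~$\lambda$. The constants
in~$O$ may depend on~$\delta$.

The support consists of the trees with $i \leq L$ and maximum degree at
most~$\Lambda$. Deleting the fewer than~$L$ edges between internal vertices leaves
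a union of stars. So the spectral radius is at most $\sqrt\Lambda+L < \lambda$, and
$\|R\| = O(1/\lambda)$. By the resolvent identity,~$R$ differs by~$O(\lambda^{-2})$
in norm from the corresponding matrix for the stars. Computing the latter gives
\begin{equation}\label{eq:R}
R_{vv} \leq \frac{\lambda}{\lambda^2-\deg v}+O(\lambda^{-2}), \qquad
R_{vv'} = O(\lambda^{-2}) \quad (v \neq v').
\end{equation}

Put $f_v = \Lambda-\deg v$. The ratio $\theta(T^{vv'})/\theta(T^v)$ is at most
$f_v-1$ for $v' = v$, at most~$\Lambda$ for internal~$v'$, and at most
$\Lambda e^{-\varphi(s)}$ for leaves $v' \neq v$. Since $se^{-\varphi(s)} \leq L$,
the ratios with $v' \neq v$ sum to at most~$2L\Lambda$. By~\eqref{eq:R},
\[
R_{vv}+\sum_{v'}\frac{\theta(T^{vv'})}{\theta(T^v)}R_{vv'}
\leq \lambda\,\frac{\Lambda-\deg v}{\lambda^2-\deg v}+O(1)
\leq (1-\delta)\lambda+O(1) < \lambda.
\]
So~\eqref{eq:B} is positive definite by diagonal dominance.

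Let $\gamma_v = g(T^v)/g(T)$ and $\gamma_{vv'} = g(T^{vv'})/g(T)$. After division
by~$\theta(T)$, the entries of~\eqref{eq:A} are
\[
f_vf_{v'}(\gamma_{vv'}-\gamma_v\gamma_{v'})+\delta_{vv'}f_v(\gamma_v-\gamma_{vv}).
\]
We have $\gamma_{vv} < \gamma_v$, because~$\psi$ and~$\varphi$ are increasing. It
thus suffices to show $Y \succeq J$, where
$Y_{vv'} = \gamma_{vv'}/(\gamma_v\gamma_{v'})$. Put
$\eta = \varphi(s+2)-\varphi(s+1)$ and
\[
\Gamma = \exp\bigl(\omega_s-i(\varphi(s+2)-2\varphi(s+1)+\varphi(s))\bigr).
\]
By concavity of~$\varphi$ we have $\Gamma \geq 1+\omega_s$. Substitution gives
\[
\frac{Y_{vv'}}{\Gamma} = \begin{cases}
1 & \text{if $v$, $v'$ are internal},\\
e^{-\eta} & \text{if exactly one is a leaf},\\
e^{-2\eta}\bigl(1-1/(L-i)\bigr) & \text{if they are distinct leaves},\\
e^{-2\eta}e^{\varphi(s+2)}L/(L-i) & \text{if $v = v'$ is a leaf}.
\end{cases}
\]

If $i = L$, no leaf indexes the matrix and $Y = \Gamma J$. Otherwise, given a
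vector~$x$, let~$p$ and~$q$ be the sums of its entries over the internal vertices
and over the leaves, and put $q' = e^{-\eta}q$. The squares of the entries at the
leaves sum to at least~$q^2/s$, so
\[
\frac{x^{\sf T}Yx}{\Gamma} \geq (p+q')^2+\frac{2L/h_s-1}{L-i}\,q'^2
\geq (p+q')^2+\frac{q'^2}{h_s} \geq \frac{(p+q)^2}{1+(e^\eta-1)^2h_s},
\]
where the last step is the Cauchy--Schwarz inequality. Finally,
$\eta \leq \varphi'(s) = \delta\varphi(s)/s \leq 1$ and $z/(e^z-1) \leq e^{-z/2}$
give
\[
(e^\eta-1)^2h_s \leq 4\varphi'(s)^2h_s
= 8\delta\varphi'(s)\frac{\varphi(s)}{e^{\varphi(s)}-1} \leq \omega_s.
\]
Hence $x^{\sf T}Yx \geq (p+q)^2 = x^{\sf T}Jx$.
\end{proof}

\section{Growth of the bounds with the dimension}

\subsection{Overview of the literature}\label{sec:literature}

The quantity that~$\Delta_k(n)$ approximates is known asymptotically.

\begin{theorem}[Jiang, Tidor, Yao, Zhang, and Zhao~\cite{JTYZZ}]\label{thm:JTYZZ}
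Let~$r$ be the least order of a graph with spectral radius~$\lambda$. Then
$M_a(n) = \lfloor r(n-1)/(r-1)\rfloor$ for all large~$n$. If there is no such
graph, then $M_a(n) = n+o(n)$.
\end{theorem}

Bekker and Oliveira~\cite{BO} proved finite convergence of the hierarchy for all
compact topological packing graphs, in a version that includes the empty set. In
our setting their argument is Lemma~\ref{lem:chain} with $W = 0$, which gives
$\Delta_k(n) = M_a(n)$ for $k > M_a(n)$.

Analytic work on individual levels has concentrated on $k \leq 4$. Yu~\cite{Yu} and
Kao and Yu~\cite{KY} derived explicit $3$-point and $4$-point bounds for
$n \leq 3/a^2+O(1/a)$. King and Tang~\cite{KT} found numerical evidence that the
$3$-point program of bounded degree gives no bound in large dimensions. Liao and
Yu~\cite[Proposition~6]{LY} characterized when this happens for a range of
two-distance problems; their proof also contains a $3$-point version of our use of
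the minors of~\eqref{eq:three}. For a family of inner products that vary with~$n$,
they showed that the $3$-point bound exceeds the true maximum by a factor of
order~$\sqrt n$~\cite[Corollary~10]{LY}.

The Lasserre hierarchy, of which the $k$-point bounds are a relaxation, behaves
differently. Its second level involves only four points at a time.

\begin{theorem}[de Laat, Machado, and de Muinck Keizer~\cite{LMM}]\label{thm:LMM}
For $1/a \in \{5,7,9,11\}$ and large~$n$, the second level of the Lasserre
hierarchy is at most $(\lambda+1)n+O(1)$.
\end{theorem}

The same authors contrast this with the rapid growth they observe for the
$k$-point bounds, whose rate we now determine.

\subsection{New asymptotic results}

Let~$\xi_l$ be the largest zero of~$\He_l$, so that $\xi_1 = 0$, $\xi_2 = 1$,
$\xi_3 = \sqrt3$, and $\xi_l$ increases to infinity.

\begin{theorem}\label{thm:growth}
Let $n \to \infty$ and $k = k(n) \geq 2$.
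\begin{enumerate}[(i)]
\item If $k = o(\sqrt n)$, then $\log\Delta_k(n) \sim nE(a_{k-2})$. If also
$k > \lambda^2+3$, then $\Delta_k(n) \sim U_k(n)$.
\item If $\sqrt n/k \to \xi$ with $\xi_{l-1} < \xi < \xi_l$, then
\[
1-o(1) \leq \frac{|\He_l(\xi)|}{n^{l/2}}\,\Delta_k(n) \leq
\begin{cases}
1+o(1) & \text{if $l$ is odd},\\
1+\lambda^{2-l}+o(1) & \text{if $l$ is even}.
\end{cases}
\]
\item If $k/\sqrt n \to \infty$, then $\Delta_k(n) \leq (2+o(1))n$.
\end{enumerate}
\end{theorem}

\begin{proof}
We combine Proposition~\ref{prop:lower} and Theorem~\ref{thm:upper} with
Proposition~\ref{prop:geg}, applied in dimension $n-m$ at $t = a_m$, where
$m = k-2$.

In~(i) we have $a_m\sqrt n \to \infty$, which gives the first claim. The minimizing
degree tends to infinity and $b_m < 1/\lambda < 1$, so $P \to 0$. This gives the
second.

In~(ii), interlacing shows that $\He_j(\xi) > 0$ for $j < l$ and $\He_l(\xi) < 0$.
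So the minimum is eventually attained in degree~$l$, and
$U_k(n) \sim n^{l/2}/|\He_l(\xi)|$. Moreover $C \to \lambda^2$ and
$P \to \max\{0,(-1/\lambda)^l\}$.

In~(iii) we may assume $k = o(n)$ by monotonicity. The argument for~(ii) then
applies with $\xi = 0$ and $l = 2$, since $P_1^{n-m}(a_m) > 0$.
\end{proof}

In case~(i), $nE(a_{k-2}) \asymp n\log k/k^2$ grows faster than~$\log n$. So
$\Delta_k(n)$ is polynomially bounded if and only if $k = \Omega(\sqrt n)$. For the
angles in Theorem~\ref{thm:LMM}, the second Lasserre level is exponentially smaller
than every fixed $k$-point bound, and it is smaller by a factor $\Omega(\sqrt n)$
for all $k \leq (1-\eps)\sqrt n$.

Table~\ref{tab:values} compares~\eqref{eq:U} with some upper bounds from~\cite{LMOV}.
These values of~$k$ lie below the threshold of Theorem~\ref{thm:exact}, yet the
integer parts agree. By Proposition~\ref{prop:lower}, kernels of higher degree
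cannot improve these entries.

\begin{table}[t]
\centering
\begin{tabular}{@{}ccccc@{}}
\toprule
$a$ & $k$ & $n$ & $U_k(n)$ & Bound computed in~\cite{LMOV}\\\midrule
$1/5$ & $5$ & $200$ & $6591.8\ldots$ & $6591$\\
$1/5$ & $6$ & $300$ & $16086.7\ldots$ & $16086$\\
$1/7$ & $5$ & $300$ & $14853.5\ldots$ & $14853$\\
$1/7$ & $6$ & $400$ & $26756.2\ldots$ & $26756$\\\bottomrule
\end{tabular}\bigskip
\caption{Formula~\eqref{eq:U} and the computed $k$-point bounds. In each row the
minimum is attained in degree~$4$.}\label{tab:values}
\end{table}

The solutions of Section~\ref{sec:forests} limit how far
Theorem~\ref{thm:growth}(iii) can be improved.

\begin{theorem}\label{thm:stall}
For $0 < a \leq 1/4$ there are numbers $\kappa(a) \geq 3/2$, with
$\kappa(1/5) \geq 31/20$ and $\kappa(a) \to 2$ as $a \to 0$, that have the
following property. For each $\kappa < \kappa(a)$ there is $\eps > 0$ such that
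$\Delta_k(n) \geq \kappa n$ for all large~$n$ and all $k \leq \eps n$.
\end{theorem}

\begin{proof}
Let $\kappa(a) = 1+d^*/\lambda^2$, where~$d^*$ is the supremum of the degrees of
admissible tree weights. The stated property is Proposition~\ref{prop:forest}, and
the limit follows from Proposition~\ref{prop:large} and~\eqref{eq:T1}.

Since $\lambda \geq 3/2$, Proposition~\ref{prop:small} applies to the star with
$\lceil\lambda^2\rceil-1$ leaves and gives $d^* \geq \lceil\lambda^2\rceil/2$. For
$a = 1/5$, that is $\lambda = 2$, apply it to the Dynkin tree~$E_6$, whose spectral
radius is $2\cos(\pi/12)$. The numbers~$z_e$ are $1$, $1$, $2$, $3$, $3$, so
$d^* \geq 11/5$.
\end{proof}

\begin{corollary}
For $0 < a \leq 1/4$, the least~$k$ with $\lfloor\Delta_k(n)\rfloor = M_a(n)$
is~$\Theta(n)$.
\end{corollary}

\begin{proof}
Every $k > M_a(n)$ has this property. For the lower bound, note that graphs with at
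most three vertices have spectral radius $0$, $1$, $\sqrt2$, or~$2$. By
Theorem~\ref{thm:JTYZZ}, the limit of~$M_a(n)/n$ is therefore~$3/2$ for $a = 1/5$
and at most~$4/3$ for the other $a \leq 1/4$. In both cases it is less
than~$\kappa(a)$.
\end{proof}

Two questions remain open.
\begin{enumerate}
\item Can the threshold $k > \lambda^2+3$ in Theorem~\ref{thm:exact} be replaced by
one that does not depend on~$a$?
\item Does $\Delta_k(n)/n$ have a limit in the range $\sqrt n \ll k \ll n$, and is
it $1+d^*/\lambda^2$?
\end{enumerate}

\appendix

\section{Proof of Proposition~\ref{prop:geg}}\label{ap:gegenbauer}

Put $x_l = P_l^n(t)$ and $\gamma_l = l/(l+n-2)$. The three-term recurrence is
\begin{equation}\label{eq:rec}
x_{l+1}-tx_l = \gamma_l(tx_l-x_{l-1}), \qquad x_0 = 1, \quad x_1 = t.
\end{equation}
We use a discrete energy, as in~\cite{CS}. Let
$W_l = x_l^2-2tx_lx_{l+1}+x_{l+1}^2$. Then
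$W_{l-1}-W_l = (1-\gamma_l^2)(tx_l-x_{l-1})^2 \geq 0$, so
\begin{equation}\label{eq:energy}
(1-t^2)x_j^2 \leq W_j \leq W_l \qquad\text{for } j \geq l.
\end{equation}

For fixed~$l$,~\eqref{eq:rec} gives $x_l = t^l+o(1)$. Then~\eqref{eq:energy} gives
$|x_j| \leq t_0^l+o(1)$ for all $j \geq l$, which proves~(i). In~(ii), the
recurrence for~$n^{l/2}x_l$ tends to the Hermite recurrence. Hence $W_l = O(n^{-l})$,
and~\eqref{eq:energy} gives the second claim.

For~(iii), let~$z(u)$ be the larger root of $z^2-tz+u(1-2tz+z^2)$. It is real for
$0 \leq u \leq \rho$, and it decreases from~$t$ to
$\zeta = \sqrt{\rho/(1+\rho)} \geq t/2$. Integration by parts gives
\[
\int_0^\rho\log z(u)\,du = \rho\log\zeta+\int_\zeta^t\frac{t-z}{1-2tz+z^2}\,dz
= -E(t).
\]
Let $L = \lfloor(n-2)\rho\rfloor$. Then $L \asymp nt^2 \to \infty$ and
$nE(t) \asymp L\log(2/t)$.

The ratios $r_l = x_{l+1}/x_l$ satisfy $r_0 = t$ and
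$r_l = (1+\gamma_l)t-\gamma_l/r_{l-1}$. For $1 \leq l \leq L$, the larger fixed
point of this map is $z_l = z(l/(n-2))$. By induction,
\[
z_l \leq r_l \leq r_{l-1} \quad\text{and}\quad
r_{l-1}-r_l \geq (r_{l-1}-z_l)^2/t.
\]
In particular $x_l > 0$ for $l \leq L$, so the minimizing degrees exceed~$L$.
Summing gives $\sum_{l=1}^L(r_{l-1}-z_l)^2 \leq t^2$, and hence
$0 \leq \sum_{l=1}^L\log(r_{l-1}/z_l) \leq 2\sqrt L$. Comparing $\sum\log z_l$ with
the integral, we obtain
\[
\log x_L \sim -nE(t).
\]
As $W_L \leq x_L^2$,~\eqref{eq:energy} shows that $\mu(n,t) = O(x_L)$.

For the reverse bound, let~$j$ be the first index with $r_j < t/16$; then $j > L$.
Put $g(u) = (1-(1+2u)^{-2})^{1/2}$, so that $g(\rho) = t$. For $L < l \leq j$,
\[
r_{l-1}-r_l \geq 2\sqrt{\gamma_l}-(1+\gamma_l)t
= (1+\gamma_l)\bigl(g(l/(n-2))-t\bigr) > 0.
\]
Given $\eps > 0$, the ratio $g((1+\eps)\rho)/g(\rho)$ exceeds~$1$ and tends to
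$\sqrt{1+\eps}$ as $\rho \to 0$, so it is bounded away from~$1$ for $t \leq t_0$.
Each step with $l \geq (1+\eps)(L+1)$ thus lowers~$r_l$ by at least a fixed
multiple of~$t$. It follows that~$j$ is finite and $j = L+o(L)$.

Finally, $\gamma_{j+1} \geq \zeta^2 \geq t^2/4$ and $x_{j+1} < tx_j/16$, so
by~\eqref{eq:rec},
\[
\mu(n,t) \geq -x_{j+2} \geq \frac{t^2}{8}\,x_j
\geq \frac{t^2}{8}\Bigl(\frac{t}{16}\Bigr)^{j-L}x_L = e^{-o(nE(t))}x_L.
\]
This proves~(iii).\qed

\begin{thebibliography}{99}

\bibitem{BNOV} C. Bachoc, G. Nebe, F.M. de Oliveira Filho, and F. Vallentin,
Lower bounds for measurable chromatic numbers, \emph{Geom. Funct. Anal.} 19 (2009)
645--661.

\bibitem{BV} C. Bachoc and F. Vallentin, New upper bounds for kissing numbers from
semidefinite programming, \emph{J. Amer. Math. Soc.} 21 (2008) 909--924.

\bibitem{BDKS} I. Balla, F. Dr\"axler, P. Keevash, and B. Sudakov, Equiangular
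lines and spherical codes in Euclidean space, \emph{Invent. Math.} 211 (2018)
179--212.

\bibitem{BO} B. Bekker and F.M. de Oliveira Filho, On the convergence of the
$k$-point bound for topological packing graphs, arXiv:2306.02725.

\bibitem{Bukh} B. Bukh, Bounds on equiangular lines and on related spherical codes,
\emph{SIAM J. Discrete Math.} 30 (2016) 549--554.

\bibitem{CS} K. Castillo and S. Sadigova, The lower envelope of ultraspherical
polynomials, arXiv:2609.15473.

\bibitem{COSV} D. Castro-Silva, F.M. de Oliveira Filho, L. Slot, and F. Vallentin,
A recursive Lov\'asz theta number for simplex-avoiding sets, \emph{Proc. Amer.
Math. Soc.} 150 (2022) 3307--3322.

\bibitem{DGS} P. Delsarte, J.M. Goethals, and J.J. Seidel, Spherical codes and
designs, \emph{Geom. Dedicata} 6 (1977) 363--388.

\bibitem{JTYZZ} Z. Jiang, J. Tidor, Y. Yao, S. Zhang, and Y. Zhao, Equiangular
lines with a fixed angle, \emph{Ann. of Math.} 194 (2021) 729--743.

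\bibitem{KL} G.A. Kabatiansky and V.I. Levenshtein, On bounds for packings on a
sphere and in space, \emph{Problems Inform. Transmission} 14 (1978) 1--17.

\bibitem{KY} W.-J. Kao and W.-H. Yu, Four-point semidefinite bound for equiangular
lines, arXiv:2203.05828.

\bibitem{KT} E.J. King and X. Tang, New upper bounds for equiangular lines by
pillar decomposition, arXiv:1606.03259.

\bibitem{LMM} D. de Laat, F.C. Machado, and W. de Muinck Keizer, The Lasserre
hierarchy for equiangular lines with a fixed angle, arXiv:2211.16471.

\bibitem{LMOV} D. de Laat, F.C. Machado, F.M. de Oliveira Filho, and F. Vallentin,
$k$-point semidefinite programming bounds for equiangular lines, \emph{Math.
Program.} 194 (2022) 533--567; arXiv:1812.06045.

\bibitem{LY} Z.-Q. Liao and W.-H. Yu, Nonexistence of strongly regular graphs via
multipoint spherical semidefinite bounds, arXiv:2609.37901.

\bibitem{Musin} O.R. Musin, Multivariate positive definite functions on spheres,
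\emph{Contemp. Math.} 625 (2014) 177--190.

\bibitem{Yu} W.-H. Yu, New bounds for equiangular lines and spherical two-distance
sets, \emph{SIAM J. Discrete Math.} 31 (2017) 908--917.

\end{thebibliography}

\end{document}
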